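# Signs Win the Lottery at Every Depth: Sparse Training on Unique-Path Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments suggest that a sparse network becomes trainable once its weights carry the signs of a trained solution, but the supporting theory concerns a single neuron. We prove this sign hypothesis for batch-normalized ReLU networks of every depth. We consider a teacher–student problem with Gaussian inputs and masks of large fan-in in which two neurons are joined by at most one path, such as trees and butterflies. Started from the teacher's signs, gradient flow on all layers recovers the teacher exponentially fast, without overparameterization. If the fan-out is also large, it suffices that each sign is independently correct with any fixed probability above one half. Started from random signs on a tree, every weight-wise reparameterization, including Sign-In, retains a constant fraction of the loss forever. Yet no dense phase is needed to close this gap: two passes over the data, at sparse cost per sample, recover every sign.

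## 1 Introduction

A fixed sparse mask trained from a random initialization usually performs worse than the same mask obtained by sparsifying a dense network. Gadhikar, Jacobs, Zhou and Burkholz (2025) trace this gap to parameter signs. In their experiments, learned signs with random magnitudes restore the accuracy, while learned magnitudes with random signs do not. They propose the reparameterization *Sign-In* to encourage sign flips, analyze it for one neuron, and leave closing the gap as an open problem.

A single neuron cannot tell us whether signs suffice in a deep network. There, a neuron receives features that are still wrong, and its error signal passes through weights that are still wrong. Signs also do not place the student in a small neighborhood of the solution, so local convergence results do not apply. We therefore ask:

*Do signs make a deep sparse network trainable, and what does it take to obtain them?*

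We answer both parts for masks with unique paths and large fan-in. The main tool is an estimate of the gradient that is accurate for every individual weight. It shows that correct signs protect one another: correct signs below a neuron give it informative inputs, and correct signs above it give it an informative error signal.

**Contributions**
1) At every depth, the teacher's signs suffice for exact recovery by gradient flow or Sign-In, with all layers trained jointly (Theorem 3.1).
2) With large fan-out, any fixed advantage over random signs suffices. Training then corrects all wrong signs in a time independent of the width (Theorem 3.2).
3) On trees of every depth, no weight-wise reparameterization succeeds from random signs, even if it is designed with knowledge of the teacher (Theorem 4.1).
4) All signs can be estimated with a number of samples nearly linear in the input dimension. Memory and time per sample are linear in the number of unmasked weights (Theorem 5.1).

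## 2 Related Work

**Signs and lottery tickets** Zhou et al. (2019) observed the role of signs in the lottery tickets of Frankle and Carbin (2019). Oh et al. (2025) and Gadhikar et al. (2025) give evidence at large scale. The theorems of Gadhikar and Burkholz (2024) and Gadhikar et al. (2025) treat one hidden neuron. The impossibility result of the latter paper relies on a vanishing gradient for a neuron with a single input.

**Teacher–student training** Brutzkus and Globerson (2017) analyze one non-overlapping convolutional filter. The closest dynamical result is due to Du et al. (2018), who train this filter together with an output layer. They identify a successful and a failing invariant region through the signs of two overlaps. The trap in Theorem 4.1 adapts their idea. Zhong et al. (2017) combine a moment-based initialization with local convergence for one hidden layer. The guarantees for deep hierarchical targets by Malach and Shalev-Shwartz (2019), Daniely (2026) and Ren et al. (2026) train one layer at a time.

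**Structured sparsity** Butterfly masks were proposed for learning by Dao et al. (2019). In the linear case, their factors can be identified by a hierarchical algorithm (Zheng et al., 2023). Recovering a sparse circuit from low-order correlations is also a classical idea (Schapire, 1994; Arora et al., 2014), and Section 5 follows it.

## 3 Correct Signs Suffice at Every Depth

**Masks** Consider layers $V_0,\dots,V_{D+1}$, with inputs $V_0$, outputs $V_{D+1}$ and $D\ge1$ hidden layers. Their union is $V$. A mask is a set $E$ of edges $u\to v$ between consecutive layers. For $\Lambda\geq 1$, we call it a *$(K,\Lambda)$-mask* if:

- any two neurons are joined by at most one directed path;
- every non-input neuron has between $K$ and $\Lambda K$ incoming edges;
- every non-output neuron has an outgoing edge.

Examples are $K$-ary trees and radix-$K$ butterflies. Put $\delta=K^{-1/2}$. A parameter vector $\theta\in\mathbb R^E$ is *$\Lambda$-flat* if $\delta/\Lambda\le|\theta_e|\le\Lambda\delta$ for all $e$. Its magnitudes are thus arbitrary within a factor $\Lambda$ of the usual initialization scale.

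**Networks** Let $x\sim\mathcal N(0,I)$, $\sigma(z)=\max\{z,0\}$ and $\mathrm{BN}(h)=(h-\mathbb Eh)/\sqrt{\operatorname{Var}h}$. With $\theta=(w,a)$, inputs $i$, hidden neurons $v$ and outputs $j$ compute

$$\phi_i=x_i,\qquad \phi_v=\mathrm{BN}\Big(\sigma\Big(\sum_{u\to v}w_{vu}\phi_u\Big)\Big),\qquad f_j=\sum_{v\to j}a_{jv}\phi_v .$$

This is defined whenever all rows $w_v=(w_{vu})_u$ are nonzero. The teacher has the same mask and $\Lambda$-flat parameters $\theta^*$. Stars denote teacher quantities. The loss is $L(\theta)=\frac12\mathbb E|f-f^*|^2$.

**Dynamics** We study

$$\dot\theta_e=-\lambda_e\,\partial_eL(\theta).\tag{1}$$

Gradient flow has $\lambda_e=1$. Sign-In has $\lambda_e=\sqrt{\theta_e^2+\beta_l}$ for edges into layer $l$, where $\beta_l\in[1/\Lambda,\Lambda]$. We interpret (1) with Clarke subgradients, and our results hold for every solution.

For $v\in V_l$, let $\nu_v$ be the number of outputs reachable from $v$, divided by $K^{D+1-l}$. Let $\nu$ be its minimum over non-input neurons. Then $K^{-D}\le\nu\le1$, and $\nu=1$ if all hidden neurons have fan-out at least $K$.

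**Theorem 3.1** (Signs suffice). *For all $D,\Lambda$ there are $K_0,c,C>0$ such that the following holds on every $(K,\Lambda)$-mask with $K\ge K_0$. Let $\theta(0)$ be $\Lambda$-flat and have the signs of $\theta^*$. Then every solution of (1) exists for all time, no weight changes sign, and*

$$L(\theta(t))\le Ce^{-c\nu t}L(\theta(0)).$$

*Moreover, $a\to a^*$ and $w_v/|w_v|\to w_v^*/|w_v^*|$ for every hidden neuron.*

Proof. See Appendices A and B. The argument has three parts. a) A local limit theorem shows that backpropagated signals keep a simple form through all layers. b) This makes a box around the initialization invariant, and within it the layers approach the teacher in order. c) Near the teacher, a Polyak–Łojasiewicz inequality removes the remaining approximation error. $\square$

The threshold $K_0$ does not depend on the width, and recovery is exact at finite $K$. Since $\Lambda$ is arbitrary, student and teacher rows may start almost orthogonal.

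**Most signs are enough** When neurons have many outgoing edges, wrong signs average out in both the forward and the backward pass.

**Theorem 3.2** (A bare majority suffices). *For all $D,\Lambda$ and $p\in(0,\frac12)$ there are $K_0,c,C>0$ such that the following holds. Take a $(K,\Lambda)$-mask with $K\ge K_0$ whose hidden neurons have fan-out between $K$ and $\Lambda K$. Fix $\Lambda$-flat initial magnitudes, and let each initial sign be wrong independently with probability $p$. With probability at least $1-C|V|e^{-cK}$, every solution of (1) has all of the teacher's signs at all times $t\ge C$, and*

$$L(\theta(t))\le Ce^{-ct}L(\theta(0)).$$

Proof. See Appendix C. We compare the flow with a deterministic flow started at the mean initialization, until Theorem 3.1 applies. $\square$

For a butterfly, $|V|=(D+2)K^{D+1}$, so the failure probability is exponentially small in $K$. The required fan-in depends on $p$, and a network of a given size may tolerate far fewer errors.

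## 4 No Weight-Wise Reparameterization Replaces the Signs

Negating all incoming and outgoing weights of a neuron replaces $\sigma(z)$ by $-\sigma(-z)$. Both functions have the linear part $z/2$. A neuron can therefore reduce the loss while committing to the wrong orientation. We show that this happens to a constant fraction of the last hidden layer.

**Reparameterized flows** Let the mask be a tree, with one output and fan-out one elsewhere. For $v\in V_D$, write $a_v$ for its output weight and $W_v$ for all hidden weights in its branch. We allow any absolutely continuous trajectory with nonzero rows and

$$\dot a_v=-\lambda_v(t)\,\partial_{a_v}L,\qquad \dot W_v=-P_v(t)\,\nabla_{W_v}L,\tag{2}$$

where $\lambda_v(t)\ge0$ and $P_v(t)$ is positive semidefinite. These coefficients may depend on the history and on the teacher.

Gradient flow under any smooth weight-wise reparameterization $\theta_e=h_e(\xi_e)$ has this form, because $\dot\theta_e=-|\nabla h_e|^2\partial_eL$. In particular, (2) covers Sign-In with any inner scalings and any schedule of resets.

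**Theorem 4.1** (Random signs fail under every such flow). *For all $D,\Lambda$ there are $K_0,c>0$ such that the following holds on every tree $(K,\Lambda)$-mask with $K\ge K_0$. Fix $\Lambda$-flat magnitudes for the teacher and the initialization, and draw all their signs independently and uniformly. With probability at least $1-e^{-cK}$, every trajectory (2) satisfies*

$$L(\theta(t))\ge\tfrac1{16}L_\varnothing\qquad\text{for all }t,$$

*where $L_\varnothing=\frac12\mathbb E(f^*)^2$ is the loss of the zero predictor.*

Proof. See Appendix D. a) A branch with a wrong output sign and a negative correlation with its teacher keeps both forever. b) Such a branch misses over a quarter of its target's variance. c) A fraction $\frac14-o(1)$ of the branches starts in this state. The last step is the delicate one, since initial correlations are only of order $K^{-D/2}$. $\square$

The student may even start with the teacher's magnitudes. Theorems 3.1 and 4.1 thus establish, on the same networks, the asymmetry between signs and magnitudes seen in experiments.

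## 5 Learning Signs Without a Dense Phase

First-order correlations determine all signs up to one orientation per neuron. A second-order correlation determines that orientation.

For every non-output neuron $u$, fix an input $i(u)$ with a path to $u$. For every non-input neuron $v$, fix an output $j(v)$ reachable from $v$. Paths of length zero are allowed. Let $K_v$ be the fan-in of $v$.

**Algorithm 1** (Sign recovery)

1. For every edge $u\to v$ and every hidden $v$, estimate
$$t_{vu}=\operatorname{sgn}\mathbb E[f^*_{j(v)}x_{i(u)}],\qquad t_v=\operatorname{sgn}\mathbb E[f^*_{j(v)}x_{i(v)}].$$
Put $t_j=1$ at the outputs.
2. Form the linear network $\ell_i=x_i$, $\ell_v=K_v^{-1/2}\sum_{u\to v}t_{vu}t_v\ell_u$. On fresh samples, estimate
$$d_v=t_v\operatorname{sgn}\mathbb E[f^*_{j(v)}(\ell_v^2-1)]$$
for every hidden $v$. Put $d_v=1$ at inputs and outputs.
3. Return $\theta_{vu}(0)=\delta\,t_{vu}t_vd_ud_v$.

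Each sign is estimated by a majority vote over the signs of batch means. Processing a sample takes $O(|E|)$ operations, and $O(|E|)$ numbers are stored.

**Theorem 5.1** (Signs can be learned at sparse cost). *For all $D,\Lambda$ there are $K_0,C$ such that the following holds for every $(K,\Lambda)$-mask with $K\ge K_0$, every $\Lambda$-flat teacher and every $p\in(0,\frac12)$. From $CK^{D+1}\log(|E|/p)$ samples, Algorithm 1 returns all signs of $\theta^*$ with probability at least $1-p$. Both flows (1) then recover the teacher.*

Proof. Appendix E proves the first claim. The second follows from Theorem 3.1. $\square$

Unique paths force $|V_0|\ge K^{D+1}$, so the sample size is $O(|V_0|\log(|E|/p))$.

## 6 Conclusion

On unique-path masks of large fan-in, signs suffice for sparse training at every depth. On trees, weight-wise reparameterizations cannot supply them, while a sparse initialization step can. Training then reaches zero loss, so in this model no gap to dense-to-sparse training remains.

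Our results concern Gaussian inputs, population flows, flat magnitudes, and normalization without trainable affine parameters. The threshold $K_0$ depends on the depth, and we have not optimized it. The lower bound does not cover noise, weight decay, or reparameterizations outside (2). We do not treat masks with many parallel paths, which include those used at moderate sparsity in practice. They are the main open case.

## A The Gradient of a Deep Sparse Network

**Notation** For hidden $v$, put

$$\omega_v=w_v/|w_v|,\qquad z_v=\sum_{u\to v}\omega_{vu}\phi_u,\qquad s_v^2=\operatorname{Var}\sigma(z_v).$$

By homogeneity, $\phi_v=(\sigma(z_v)-\mathbb E\sigma(z_v))/s_v$. Write $\Phi_v=(\phi_v,\phi_v^*)$ and $q_v=\mathbb E\phi_v\phi_v^*$, so that $q_i=1$ at inputs.

The in-neighbors of a neuron depend on disjoint sets of inputs. Their pairs $\Phi_u$ are therefore independent. Thus $z_v$ has mean zero and variance one, and

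$$\rho_v:=\mathbb Ez_vz_v^*=\sum_{u\to v}\omega_{vu}\omega^*_{vu}q_u,\qquad 2L=\sum_{v\to j}\big(a_{jv}^2-2a_{jv}a^*_{jv}q_v+a^{*2}_{jv}\big).\tag{3}$$

Also $\nu_u=\delta^2\sum_{v:u\to v}\nu_v$. We drop indices when they are clear.

We call $\theta$ *spread* if all $|\omega_{vu}|$ and $|a_{jv}|$ are at most $M\delta$, for a constant $M$. Constants $c,C$ may depend on $D,\Lambda,M$, and $K$ is always large. Unless stated otherwise, $o(1)$ refers to $K\to\infty$, uniformly over masks, neurons and parameters.

**Subgradients** The following standard observations are in the spirit of Bolte and Pauwels (2021). Let $B_\chi(\theta)$ be the backpropagated gradient with a measurable choice $\chi_v(x)\in\{0,1\}$ of $\sigma'(0)$. Along an absolutely continuous curve, $z_v=0$ implies $\dot z_v=0$ for almost all $(t,x)$. Hence, for almost every $t$, we have $\dot L=\langle B_\chi,\dot\theta\rangle$ for all $\chi$ at once. In particular, $\nabla L=B_0$ almost everywhere.

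Every Clarke subgradient at $\theta$ is therefore a convex combination of limits of $B_0(\theta_n)$ with $\theta_n\to\theta$. Dominated convergence gives $B_0(\theta_n)-B_{\chi_n}(\theta)\to0$ for $\chi_{n,v}=1\{z_v(x;\theta_n)>0\}$. So the chain rule holds for every subgradient. The same applies to $q_v$.

Our gradient estimates survive limits and convex combinations, so we prove them for $B_0$. Solutions of (1) exist and continue as long as they remain in a compact set with nonzero rows.

### A.1 Limit theorems

**Lemma A.1.** *For all parameters, $c\le s_v\le1$ and $\|z_v\|_k+\|\phi_v\|_k\le C_k$. These constants depend only on $D$ and $k$.*

Proof. For $k\ge2$, independent centered variables satisfy the Marcinkiewicz–Zygmund bound

$$\Big\|\sum_u Y_u\Big\|_k\le C_k\Big(\sum_u\|Y_u\|_k^2\Big)^{1/2}.\tag{4}$$

This bounds the moments of $z_v$ by those of the previous layer. By Cauchy–Schwarz and Hölder,

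$$s_v\ge\operatorname{Cov}(\sigma(z),z)=\mathbb E\sigma(z)^2\ge(\mathbb E|z|)^2/4\ge1/(4\mathbb Ez^4).$$

Also $s_v\le1$, as $\sigma$ is $1$-Lipschitz. Induction completes the proof. $\square$

For spread parameters, the Berry–Esseen theorem puts $z_v$ within $O(\delta)$ of $\mathcal N(0,1)$ in Kolmogorov distance. This remains true if one summand is removed. The bivariate Lindeberg theorem and Lemma A.1 give

$$s_v=s_0+o(1),\qquad q_v=\kappa(\rho_v)+o(1),\qquad \mathbb P(z_v>0,z_v^*>0)=s_0^2\kappa'(\rho_v)+o(1).\tag{5}$$

Here $s_0^2=\frac{\pi-1}{2\pi}$, and

$$\kappa(\rho)=\int_0^\rho\frac{\pi/2+\arcsin t}{\pi-1}\,dt$$

is the centered and normalized kernel of Cho and Saul (2009). We have $\kappa(1)=1$ and $\frac12\le\kappa'\le\frac32$ on $[0,1]$.

The next lemma does not require the summands $Y_u$ to be small.

**Lemma A.2** (Decoupling). *Consider a sequence of finite families of independent centered pairs $(Y_u,X_u)$ such that*

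$$\sum_u\big(\|Y_u\|_4^2+\|X_u\|_4^2\big)\le C,\quad \max_u\|X_u\|_4\to0,\quad\sum_u\mathbb EX_u^2=1,\quad\sum_u\mathbb EX_uY_u\to0.$$

*In every subsequential limit in law $(Y,G)$ of $(\sum Y_u,\sum X_u)$, the variable $G$ is standard Gaussian and independent of $Y$. Expectations of functions that have at most quadratic growth and are almost surely continuous at $(Y,G)$ converge.*

Proof. Fix $s,t\in\mathbb R$. Put $y_u=\|Y_u\|_4$, $x_u=\|X_u\|_4$, $e_u=\mathbb EX_uY_u$ and $A_u=\mathbb Ee^{\mathrm isY_u}\,\mathbb Ee^{\mathrm itX_u}$. Then $A_u=1+O(x_u^2+y_u^2)$. Expanding the covariance of the two exponentials gives

$$\mathbb Ee^{\mathrm i(sY_u+tX_u)}=A_u-st\,e_u+O(x_uy_u^2+x_u^2y_u)=A_ue^{-st\,e_u}+O(x_uy_u^2+x_u^2y_u).$$

The errors sum to $o(1)$, and $\sum|e_u|\le C$. The joint characteristic function is therefore $\prod_uA_u+o(1)$, which proves independence. Lyapunov's theorem identifies $G$, and (4) gives uniform integrability. $\square$

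To handle the jump of $\sigma'$, we need smoothness far below the Berry–Esseen scale. Call $u\to v$ *heavy* if $|\omega_{vu}|\ge\delta/\sqrt{2\Lambda}$. The other in-neighbors contribute at most $\frac12$ to $|\omega_v|^2$. A spread row thus has at least $K/(2M^2)$ heavy in-neighbors. Put $\eta=\delta^{1/3}$.

**Lemma A.3** (Local smoothness). *Let $\theta$ be spread and $\tau\in[\eta,1]$. Let $B$ be a set of in-neighbors of a hidden $v$, at least $\tau^2K$ of them heavy. The law of $\sum_{u\in B}\omega_{vu}\phi_u$ is the sum of a measure of mass at most $\delta^{D+1}$ and a measure whose density $\mathfrak p$ satisfies $\mathfrak p\le C/\tau$ and $|\mathfrak p'|\le C/\tau^2$.*

Proof. We prove by induction, together with the lemma, that the law of each $\phi_u$ dominates $c$ times the uniform law on some unit interval. This holds at the inputs.

Assume it for the in-neighbors of $v$. Each $\phi_u$ can then be sampled by tossing a coin with success probability $c$ and drawing from that uniform law on success. Except with probability $e^{-c'K^{2/3}}\le\delta^{D+1}$, at least $n=\lceil c\tau^2K/2\rceil$ heavy coins in $B$ succeed.

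Condition on such an outcome of the coins. Since $(\sin y/y)^2\le(1+y^2/3)^{-1}$, the characteristic function of the sum is bounded in modulus by

$$(1+c\delta^2t^2)^{-n/2}\le(1+c'\tau^2t^2)^{-2}.$$

Fourier inversion gives both bounds on $\mathfrak p$.

Now let $B$ consist of all in-neighbors, so that $\mathfrak p$ is $C$-Lipschitz. Berry–Esseen on intervals of length $\sqrt\delta$ shows that $\mathfrak p$ is uniformly within $O(\sqrt\delta)$ of the Gaussian density. Hence $\mathfrak p\ge\frac15$ on $[0,1]$. There $\phi_v$ is affine in $z_v$ with slope $1/s_v\in[1,C]$, which closes the induction. $\square$

### A.2 One step of backpropagation

For $R:\mathbb R^2\to\mathbb R$, let $[R]_{k,\epsilon}$ be the least $A$ such that

$$|R(y)-R(y')|\le A(1+|y|+|y'|)^k(|y-y'|+\epsilon)\qquad\text{for all }y,y'.$$

**Lemma A.4.** *Let $\theta$ be spread and let $v\in V_l$ be hidden. Suppose that*

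$$H=\gamma(\phi_v^*-q_v\phi_v)+R(\Phi_v)$$

*is orthogonal to $1$ and $\phi_v$, with $|\gamma|\le1$ and $[R]_{k,\delta^l}\le\eta$ for some $0\le k\le D$. Put $F=1\{z_v>0\}H/s_v$ and $g=\gamma\,\mathbb P(z_v>0,z_v^*>0)/(s_vs_v^*)$. Then for every $u\to v$,*

$$\mathbb E[F\mid\Phi_u]=\mathrm{const}+g\,(\omega^*_{vu}\phi_u^*-\rho_v\omega_{vu}\phi_u)+R_u(\Phi_u),\qquad [R_u]_{k+1,\delta^{l-1}}\le C\eta\delta.$$

Proof. Write $(z_v,z_v^*)=(S,S^*)+X$, where $X=(\omega\phi_u,\omega^*\phi_u^*)$ is independent of $(S,S^*)$. For a function $F_0$ of $(z_v,z_v^*)$, we have $\mathbb E[F_0\mid\Phi_u]=G(X)$ with $G(y)=\mathbb EF_0((S,S^*)+y)$.

*The remainder.* For every interval $I$,

$$\mathbb E\big[1\{S\in I\}(1+|S|+|S^*|)^{k+1}\big]\le C(|I|+\delta^{D+1}).\tag{6}$$

To see this, split the summands into two blocks with at least $cK$ heavy members each. The weight is bounded by a sum of two integrable terms, each depending on one block. Condition on that block and apply Lemma A.3 to the other.

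Since $R(\Phi_v)$ is centered, $|R(y)|\le C\eta(1+|y|)^{k+1}$. Moreover, $\Phi_v$ is a $C$-Lipschitz function of $(z_v,z_v^*)$. Take $F_0=1\{z_v>0\}R(\Phi_v)$. We bound the change of $R$ by its seminorm and the change of the indicator by (6). This gives $[G]_{k+1,\delta^l}\le C\eta$. Substituting $y=X$ yields an admissible contribution to $R_u$.

*The main term.* The rest of $F$ is a combination of $\sigma(z)$, $1\{z>0\}$ and $1\{z>0\}\sigma(z^*)$ with bounded coefficients. The last coefficient is $\gamma/(s_vs_v^*)$. For each of these three functions, we claim that there is a number $A_u$ with

$$|G(y)-G(y')-A_u(y_1-y_1')-A'(y_2-y_2')|\le C\Big(\eta+\frac{|y|+|y'|}{\eta^2}\Big)(|y-y'|+\delta^l).\tag{7}$$

Here $A'=\mathbb P(z>0,z^*>0)$ for the third function, and $A'=0$ for the other two.

For $\sigma(z)$, Berry–Esseen gives $\partial_1G=\frac12+O(\delta+|y|)$. For the third function, it gives

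$$\partial_2G=\mathbb P(S+y_1>0,\ S^*+y_2>0)=A'+O(\delta+|y|).$$

It remains to treat increments in $y_1$ of $1\{z>0\}h(z^*)$, where $h\in\{1,\sigma\}$. For $y_1>y_1'$, the increment is

$$\mathbb E[1\{S\in I\}h(S^*+y_2)],\qquad I=(-y_1,-y_1'].$$

Choose a block $B$ of $\lceil\eta^2K\rceil$ heavy in-neighbors other than $u$. Write $S=S_B+S_0$ and $S^*=S_B^*+S_0^*$. Then $\mathbb E|S_B^*|\le C\eta$. By Lemma A.3 for $S_0$, replacing $h(S^*+y_2)$ by $h(S_0^*)$ costs at most $C(\eta+|y_2|)(|I|+\delta^{D+1})$. By Lemma A.3 for $S_B$,

$$\mathbb E[1\{S\in I\}h(S_0^*)]=|I|\,\mathbb E[h(S_0^*)\mathfrak p(-S_0)]+O\Big(|I|\frac{|y|+|y'|}{\eta^2}+\delta^{D+1}\Big).$$

As $\delta^{D+1}\le\eta\delta^l$, this proves (7).

We may take $A_u$ independent of $u$. Indeed, apply (7) at $y=X$ and $y'=X-(\delta,0)$, and take expectations. Since $\delta/\eta^2=\eta$, we obtain

$$A_u=\delta^{-1}\mathbb E[F_0(z,z^*)-F_0(z-\delta,z^*)]+O(\eta).$$

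*The coefficient of $\phi_u$.* Substituting $y=X$ in (7) and collecting terms gives

$$\mathbb E[F\mid\Phi_u]=\mathrm{const}+A\omega\phi_u+g\omega^*\phi_u^*+R_u(\Phi_u),$$

with $R_u$ admissible and $A$ independent of $u$. Now $\mathbb E[Fz_v]=\mathbb E[H\sigma(z_v)]/s_v=0$. Expanding $z_v$ gives $0=A+g\rho_v+O(\eta)$. We can therefore replace $A$ by $-g\rho_v$ and absorb the difference in $R_u$. $\square$

**Proposition A.5** (Gradient estimate). *Define, from the top down,*

$$\gamma_v=\sum_{j:v\to j}a_{jv}a^*_{jv}\ \ (v\in V_D),\qquad g_v=\kappa'(\rho_v)\gamma_v,\qquad\gamma_u=\sum_{v:u\to v}\omega_{vu}\omega^*_{vu}g_v.$$

*For spread $\theta$ and every edge into a hidden neuron,*

$$-|w_v|\,\partial_{w_{vu}}L=g_v(\omega^*_{vu}q_u-\rho_v\omega_{vu})+o(\delta\nu_v).$$

Proof. Let $\Pi_v$ be the projection orthogonal to $1$ and $\phi_v$. Any parameter variation satisfies

$$\dot\phi_v=\Pi_v(1\{z_v>0\}\dot z_v)/s_v.\tag{8}$$

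Put $H_v=\gamma_v(\phi_v^*-q_v\phi_v)$ on $V_D$, and recursively

$$F_v=1\{z_v>0\}H_v/s_v,\qquad H_u=\Pi_u\sum_{v:u\to v}\omega_{vu}\mathbb E[F_v\mid\Phi_u].$$

The variable $F_v$ depends on the inputs below $u$ only through $\Phi_u$. By (3), (8) and downward induction, a variation of the weights in layers up to $l$ therefore satisfies

$$-\dot L=\sum_{v\in V_l}\mathbb E[H_v\dot\phi_v]=\sum_{v\in V_l}\mathbb E[F_v\dot z_v].$$

Varying $w_{vu}$ gives $\dot z_v=(\phi_u-\omega_{vu}z_v)/|w_v|$. Since $\mathbb E[F_vz_v]=0$, we get $-|w_v|\partial_{w_{vu}}L=\mathbb E[F_v\phi_u]$.

Apply Lemma A.4 to $H_v/(C\nu_v)$, layer by layer, and use $\nu_u=\delta^2\sum_v\nu_v$. The projection $\Pi_u$ increases the seminorm by at most a constant factor. For $v\in V_l$ this gives

$$H_v=\tilde\gamma_v(\phi_v^*-q_v\phi_v)+R_v(\Phi_v),\qquad|\tilde\gamma_v|\le C\nu_v,\qquad[R_v]_{D-l,\delta^l}\le C\eta\nu_v.$$

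Here $\tilde\gamma$ obeys the recursion for $\gamma$ with $\mathbb P(z_v>0,z_v^*>0)/(s_vs_v^*)$ in place of $\kappa'(\rho_v)$. By (5), $\tilde\gamma_v=\gamma_v+o(\nu_v)$. One more application of Lemma A.4 evaluates $\mathbb E[F_v\phi_u]$ as claimed. $\square$

## B Proof of Theorem 3.1

We first establish the estimate used near the teacher.

**Lemma B.1.** *There is $\xi>0$ such that, for large $K$, the condition $\max_e|\theta_e/\theta_e^*-1|\le\xi$ implies $|\nabla L|^2\ge c\nu L$. If the teacher's hidden rows are rescaled to the student's norms, it also implies $\nu|\theta-\theta^*|^2\le CL$.*

Proof. Perform this rescaling, which changes $\xi$ by a constant factor. In this proof, dots denote derivatives in the direction $\theta-\theta^*$, and $o(1)$ refers to $(\xi,\delta)\to0$. Put $e_v=\|\phi_v-\phi_v^*\|_2$ and $\Delta_v=\|z_v-z_v^*\|_2$.

Write $d=z_v-z_v^*=\sum_ud_u$ with $d_u=\omega\phi_u-\omega^*\phi_u^*$. Then

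$$\|d_u\|_2^2=(\omega-\omega^*)^2+\omega\omega^*e_u^2,\qquad \Delta_v^2\asymp|\omega_v-\omega_v^*|^2+\delta^2\sum_{u\to v}e_u^2.\tag{9}$$

Lemma A.1 and $|s_v-s_v^*|\le\Delta_v$ give $\|\phi_v-\phi_v^*\|_k\le C\|d\|_k$ for $k=2,4$. In particular, $\Delta_v=O(\xi)$ by induction. We prove by a second induction that

$$e_v\ge c\Delta_v,\qquad\|\phi_v-\phi_v^*\|_4\le Ce_v,\qquad\|\dot\phi_v-(\phi_v-\phi_v^*)\|_2=o(e_v).\tag{10}$$

At the inputs, and whenever $\Delta_v=0$, all these quantities vanish. So let $\Delta=\Delta_v>0$.

By (9) and induction, $\|d_u\|_4\le C\|d_u\|_2$. Hence $\|d\|_4\le C\Delta$ by (4). Since $\mathbb P(|z^*|\le|d|)=o(1)$, Hölder's inequality gives, in $L^2$,

$$\sigma(z)-\sigma(z^*)=1\{z>0\}d+o(\Delta)=1\{z^*>0\}d+o(\Delta).\tag{11}$$

We have $\mathbb E[z^*d/\Delta]=-\Delta/2\to0$. By Lemma A.2, every limit $(Y,G)$ of $(d/\Delta,z^*)$ has independent coordinates, with $\mathbb EY=0$ and $\mathbb EY^2=1$. The variable $1\{G>0\}Y$ has squared norm $\frac12$ and is orthogonal to $1$ and $\sigma(G)$.

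Now $s_v(\phi_v-\phi_v^*)$ differs from $\sigma(z)-\sigma(z^*)$ by an element of the span of $1$ and $\sigma(z^*)$. So (11) gives $e_v\ge(2^{-1/2}-o(1))\Delta$. The first two claims of (10) follow.

For the third, note that $\dot\omega_v=(I-\omega_v\omega_v^\top)(\omega_v-\omega_v^*)=\omega_v-\omega_v^*+O(\Delta^2)$ in Euclidean norm. Hence

$$\dot z-d=\sum_u\Big[\omega\big(\dot\phi_u-(\phi_u-\phi_u^*)\big)+(\omega-\omega^*)(\phi_u-\phi_u^*)\Big]+O(\Delta^2).$$

The summands are independent and centered, with norms $o(\delta e_u)$. By (9), $\|\dot z-d\|_2=o(\Delta)$. Equations (8) and (11) then give

$$\dot\phi_v=\frac{s_v^*}{s_v}(q_v\phi_v-\phi_v^*)+o(\Delta)=\phi_v-\phi_v^*+o(\Delta).$$

This proves (10).

At the output, (3) reads $2L=\sum_{v\to j}[(a-a^*)^2+aa^*e_v^2]$. The calculation for $\dot z-d$, with $a$ in place of $\omega$, gives $\mathbb E|\dot f-(f-f^*)|^2=o(L)$. Therefore

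$$\langle\nabla L,\theta-\theta^*\rangle=\mathbb E\langle f-f^*,\dot f\rangle\ge L.\tag{12}$$

The formula for $L$ also gives $|a-a^*|^2+\sum_{v\in V_D}\nu_ve_v^2\le CL$. Multiplying (9) by $\nu_v$, summing, and using (10), we find

$$\sum_{v\in V_l}\nu_v|w_v-w_v^*|^2+\sum_{u\in V_{l-1}}\nu_ue_u^2\le C\sum_{v\in V_l}\nu_ve_v^2.$$

Downward induction gives $\nu|\theta-\theta^*|^2\le CL$. Cauchy–Schwarz in (12) finishes the proof. $\square$

**Ratio dynamics** Rescale the teacher's hidden rows so that $|w_v^*|=|w_v(0)|$. This does not change $f^*$. Put $r_e=\theta_e/\theta_e^*$. Flatness gives $\Lambda^{-5}\le|r_e(0)|\le\Lambda^5$.

Scale invariance gives $\langle w_v,\nabla_{w_v}L\rangle=0$. Gradient flow thus conserves $|w_v|$, and Sign-In conserves $\sum_u\sqrt{w_{vu}^2+\beta_l}$.

Suppose that all $|r_e|$ remain bounded by a constant. Then in both cases $|w_v|=(1+O(\delta^2))|w_v(0)|$, so $\theta$ is spread. Also, $\lambda_e$ is within $O(\delta^2)$ of a constant depending only on the layer. Proposition A.5 and (3) give

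$$\dot r_{vu}=\alpha_vg_v(q_u-\rho_vr_{vu})+o(\nu_v),\tag{13}$$

with time-independent $\alpha_v\in[c,C]$. For output neurons we use the convention $g_v=\rho_v=1$. For hidden neurons,

$$\rho_v=\sum_u\omega_{vu}^{*2}r_{vu}q_u+o(1),\qquad\sum_u\omega_{vu}^{*2}r_{vu}^2=1+o(1).\tag{14}$$

**An invariant box** Put $b_0=1$, $m_l=b_{l-1}/(2\Lambda^5)$ and $b_l=m_lb_{l-1}/5$. Consider the box in which $m_l\le r_e\le1/b_l$ for all edges into layer $l$. It contains the initialization in its interior.

Within the box, (5), (14) and upward induction give $\rho_v\ge4b_l$ and $q_v\ge b_l$ for hidden $v\in V_l$. All terms in the recursion for $\gamma$ are positive, so downward induction gives $g_v\ge c\nu_v$.

The bracket in (13) is at least $b_{l-1}/2$ on the face $r_e=m_l$, and at most $-3$ on the face $r_e=1/b_l$. For large $K$, the velocity therefore points inward near every face. The solution stays in the box and exists for all time.

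**Approaching the teacher** Fix $\zeta\in(0,\frac12)$, and suppose that $q_u\ge1-\zeta$ on $V_{l-1}$ from some time on. For two edges into a hidden $v\in V_l$ and large $K$, (13) gives

$$\Big|\frac{d}{dt}(r_{vu}-r_{vu'})+\alpha_vg_v\rho_v(r_{vu}-r_{vu'})\Big|\le2\zeta\alpha_vg_v.$$

After a further time $C\log(1/\zeta)/\nu$, all such differences stay below $C\zeta$. Equations (14) and (5) then give $|r_{vu}-1|\le C\zeta$ and $q_v\ge1-C\zeta$. For output edges, (13) gives the bound on $r$ directly.

At the inputs $q_i=1$, so we can start with any constant $\zeta>0$. Choosing it small enough, we obtain $\max_e|r_e-1|\le\xi/2$ for all $t\ge C/\nu$.

**Convergence** The loss never increases, and $\dot L=-\sum_e\lambda_e(\partial_eL)^2$. From time $C/\nu$ on, Lemma B.1 gives $\dot L\le-c\nu L$. Its second claim gives convergence of the parameters. $\square$

## C Proof of Theorem 3.2

Constants may now depend on $p$. All non-input neurons have $1\le\nu_v\le C$. On output edges, write $\omega^*=a^*$.

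Extend $\kappa$ to $\mathbb R$ with a continuous derivative that is constant on each side of $[-1,1]$. For $r\in\mathbb R^E$, define idealized quantities at hidden neurons by

$$\rho_v(r)=\sum_u\omega_{vu}^{*2}r_{vu}q_u(r),\qquad q_v(r)=\kappa(\rho_v(r)),\qquad g_u(r)=\kappa'(\rho_u(r))\sum_v\omega_{vu}^{*2}r_{vu}g_v(r).$$

Put $q=1$ at inputs and $g=\rho=1$ at outputs. Let $\mathcal G_{vu}(r)=\alpha_vg_v(r)(q_u(r)-\rho_v(r)r_{vu})$. By (5), (13) and (14), the true flow satisfies

$$\|\dot r-\mathcal G(r)\|_\infty=o(1)\tag{15}$$

as long as $r$ is bounded by a constant.

**The mean flow** Let $\bar r$ solve $\dot{\bar r}=\mathcal G(\bar r)$ with the deterministic initial value $\bar r_e(0)=\mathbb Er_e(0)=(1-2p)|r_e(0)|$. Bars denote quantities along this solution.

For hidden $v$, the number $n_v=1-\sum_u\omega_{vu}^{*2}\bar r_{vu}^2$ obeys

$$\dot n_v=-2\alpha_v\bar g_v\bar\rho_vn_v,\qquad n_v(0)=4p(1-p).$$

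It stays positive. By Cauchy–Schwarz and induction, $|\bar\rho_v|\le\sqrt{1-n_v}<1$.

The box argument of Appendix B applies with $\Lambda^5/(1-2p)$ in place of $\Lambda^5$. It gives $m\le\bar r_e\le1/m$ for a constant $m>0$, together with $\bar\rho_v\ge c$ and $c\le\alpha_v\bar g_v\bar\rho_v\le C$.

Put $A_v(t)=\exp(-\int_0^t\alpha_v\bar g_v\bar\rho_v)$. Fix a constant $T$ such that $2\Lambda^5A_v(T)\le m/4$ for all $v$. On $[0,T]$, all hidden $\bar\rho_v$ lie in a fixed compact subinterval of $(0,1)$, near which $\kappa'$ is Lipschitz.

**The fluctuations** The variables $\xi_e=r_e(0)-\bar r_e(0)$ are independent, centered and bounded by $2\Lambda^5$. The curve $\hat r_{vu}=\bar r_{vu}+A_v\xi_{vu}$ starts at $r(0)$ and solves

$$\dot{\hat r}_{vu}=\alpha_v\bar g_v(\bar q_u-\bar\rho_v\hat r_{vu}).$$

At each hidden neuron, consider the incoming and the outgoing sum,

$$\sum_{u:u\to v}\omega_{vu}^{*2}\xi_{vu}\bar q_u,\qquad\sum_{v:u\to v}\omega_{vu}^{*2}\xi_{vu}A_v\bar g_v.$$

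Each has at most $\Lambda K$ terms. Their coefficients are deterministic, and both their size and their Lipschitz constant on $[0,T]$ are $O(1/K)$. Fix $\zeta>0$. By Hoeffding's inequality on a finite time grid, all these sums are at most $\zeta$ in absolute value on $[0,T]$, with probability at least $1-C|V|e^{-cK}$.

Work on this event, and let $e(t)=\|r-\hat r\|_\infty$. We have

$$\rho_v(r)-\bar\rho_v=\sum_u\omega_{vu}^{*2}\big[r_{vu}(q_u(r)-\bar q_u)+(r_{vu}-\hat r_{vu})\bar q_u+A_v\xi_{vu}\bar q_u\big].$$

As long as $e+\zeta$ is below a small constant, upward induction shows that $\rho(r)-\bar\rho$ and $q(r)-\bar q$ are $O(e+\zeta)$. The same decomposition of the outgoing sums gives $g(r)-\bar g=O(e+\zeta)$. With (15),

$$\|\dot r-\dot{\hat r}\|_\infty\le C(e+\zeta)+o(1),$$

where $C$ does not depend on $\zeta$. For small $\zeta$ and large $K$, Grönwall's inequality keeps $e$ in the required range and gives $e(T)\le m/4$.

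Thus $m/2\le r_e(T)\le2/m$ for all $e$. The vector $\theta(T)$ has the teacher's signs and is $\Lambda'$-flat for a constant $\Lambda'\ge\Lambda$. Theorem 3.1 applies from time $T$. $\square$

## D Proof of Theorem 4.1

Call $v\in V_D$ *trapped* if $a_va_v^*<0$ and $q_v<0$.

**A trapped branch stays trapped** Put $\mu=a_va_v^*$. By (2), (3) and the chain rule,

$$\dot q_v=\mu\,\langle\nabla q_v,P_v\nabla q_v\rangle,\qquad\dot\mu=\lambda_v(a_v^{*2}q_v-\mu).$$

While $\mu<0$, the correlation $q_v$ does not increase. During that time, $\mu$ cannot exceed $\max\{\mu(0),a_v^{*2}q_v(0)\}<0$. Both signs therefore persist.

**The cost of a trapped branch** We claim that, uniformly over all student weights,

$$q_v\ge-\frac1{2s_0}-o(1).$$

Apply Lemma A.2 with $X_u=\omega^*\phi_u^*$ and $Y_u=\omega\phi_u-\rho_vX_u$. Lemma A.1 verifies its hypotheses even if the student is not spread. Along subsequences, $(z_v,z_v^*)$ tends to $(\rho G+Y,G)$, with $Y$ independent of $G$.

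The function $y\mapsto\mathbb E\sigma(\rho y+Y)$ is convex, so its even part is nondecreasing in $|y|$. Hence $\operatorname{Cov}(\sigma(\rho G+Y),|G|)\ge0$. Since $\sigma(G)=(G+|G|)/2$, Cauchy–Schwarz gives

$$\operatorname{Cov}(\sigma(\rho G+Y),\sigma(G))\ge-\tfrac12\sqrt{\operatorname{Var}\sigma(\rho G+Y)}.$$

This proves the claim. We have $1/(4s_0^2)=\pi/(2\pi-2)<0.734$. By (3), for large $K$ a trapped branch contributes at least

$$\tfrac12a_v^{*2}(1-q_v^2)\ge0.26\cdot\tfrac12a_v^{*2}$$

to the loss.

**The number of trapped branches** By Lemma D.1 below, the branches are initially trapped independently, each with probability $\frac14-o(1)$. By Hoeffding's inequality, they carry at least a fraction $0.245$ of $\sum_va_v^{*2}=2L_\varnothing$, with probability at least $1-e^{-cK}$. As $0.245\cdot0.26>\frac1{16}$, the theorem follows. $\square$

**Lemma D.1.** *At initialization, $\mathbb P(q_v<0)=\frac12+o(1)$ for $v\in V_D$.*

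Proof. The law of $\rho_v$ is symmetric. We show that $q_v$ and $\rho_v$ have the same nonzero sign with probability $1-o(1)$.

*Step 1: $\rho_v$ is not too small.* We prove for hidden $v\in V_l$ and $t>0$ that

$$\mathbb P(|\rho_v|\le t\delta^l)\le Ct+o(1),\qquad\mathbb P(|q_v|\ge c\delta^l)\ge\tfrac18.\tag{16}$$

The second claim holds at the inputs. Assume it in layer $l-1$. With probability $1-o(1)$, at least $K/16$ of the independent in-neighbors then have $|q_u|\ge c\delta^{l-1}$.

Given the lower layers, $\rho_v$ is a Rademacher sum by (3), with at least $K/16$ coefficients of size at least $c\delta^{l+1}$. The Erdős–Littlewood–Offord inequality states that a Rademacher sum with $n$ coefficients of size at least $b$ lies in a given interval of length $b$ with probability $O(n^{-1/2})$. This gives the first claim.

Fix a small $t$ such that $|\rho_v|>t\delta^l$ with probability at least $\frac12$. Since $z=\sigma(z)-\sigma(-z)$, one of the four numbers $|\operatorname{Cov}(\sigma(\pm z),\sigma(\pm z^*))|$ is at least $|\rho_v|/4$. They all have the same law, and $s_v,s_v^*\le1$. This gives the second claim.

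For $D=1$, we have $q_v=\kappa(\rho_v)$ exactly, and the lemma follows. Assume from now on that $D\ge2$.

*Step 2: an upper bound on all hinge covariances.* Define $\epsilon$ by $\epsilon^{D+1/2}=\delta^{D+1/4}$, so that $\epsilon/\delta$ is a positive power of $K$. Put

$$N_v=\sup_{b,b'}\big|\operatorname{Cov}(\sigma(z_v-b),\sigma(z_v^*-b'))\big|.$$

Fix a hidden $v$ above the first hidden layer, and let $N=\max_{u\to v}N_u$. Note that $|q_u|\le CN$.

Under $\mathbb E_t$, let the pairs $\Phi_u$ be independent, each having its true law with probability $t$ and the product of its marginals otherwise. Let each of $h,\tilde h$ be a hinge $\sigma(\cdot-b)$ or the absolute value. Differentiating in $t$ gives

$$\operatorname{Cov}(h(z),\tilde h(z^*))=\int_0^1\sum_u\mathbb E_t\Psi_u(S_u,S_u^*)\,dt.\tag{17}$$

Here $S_u=z-\omega\phi_u$, $S_u^*=z^*-\omega^*\phi_u^*$, and $\Psi_u(y,y')=\operatorname{Cov}(h(y+\omega\phi_u),\tilde h(y'+\omega^*\phi_u^*))$.

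Write $h(y+\omega\phi_u)=h(y)+h'(y)\omega\phi_u+R_y$, and likewise for $\tilde h$. Up to a constant, $R_y$ is a combination of two hinges of $z_u$ with coefficients $O(\delta)$. Call $y$ *near* if it is within $\epsilon$ of the kink. Otherwise, Lemma A.1 makes $\|R_y\|_2$ smaller than any fixed power of $\delta$. Hence

$$\Psi_u(y,y')=\omega\omega^*q_uh'(y)\tilde h'(y')+\psi(y)\tilde h'(y')+h'(y)\psi^*(y')+\psi^\circ(y,y')+O(\delta^{D+4}).\tag{18}$$

The functions $\psi,\psi^*,\psi^\circ$ are $O(\delta^2N)$ and vanish unless all their arguments are near.

By Berry–Esseen, $S_u$ is near with probability $O(\epsilon)$, and $\mathbb P(h'(S_u)\ne h'(z))=O(\delta)$. The same holds for the teacher. Replace $h'(S_u)\tilde h'(S_u^*)$ by $h'(z)\tilde h'(z^*)$ in the first term of (18), and sum over $u$. This gives

$$N_v\le|\rho_v|+C\epsilon N+O(\delta^{D+2}).$$

We also use Gebelein's inequality. If $(G_k,G_k^*)$ are independent standard Gaussian pairs with correlations at most $\epsilon$ in absolute value, then

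$$|\operatorname{Cov}(A(G),A^*(G^*))|\le\epsilon\sqrt{\operatorname{Var}A\,\operatorname{Var}A^*}.\tag{19}$$

It gives $N_v\le|\rho_v|$ in the first hidden layer.

A branch has polynomially many neurons in $K$. By Hoeffding's inequality, with probability $1-o(1)$, all its hidden neurons below layer $D$ satisfy $|\rho_v|\le\epsilon\max_{u\to v}|q_u|$. On this event, $N_v\le C\epsilon^l$ in each layer $l<D$, and all first-layer correlations are at most $\epsilon$ in absolute value.

*Step 3: the linear part dominates.* Let $v\in V_D$, and condition on lower-layer signs in this event. Every student variable is a function of the student's first-layer preactivations, and likewise for the teacher. So (19) applies between student and teacher variables. It also applies under $\mathbb E_t$, because decoupling a sub-branch sets some first-layer correlations to zero and preserves both marginals.

Take $h=\tilde h=|\cdot|$ in (17). Each of $S_u,S_u^*,z,z^*$ has expected sign $O(\delta)$. The variable $\operatorname{sgn}S_u-\operatorname{sgn}z$ has mean $O(\delta)$ and $L^2$ norm $O(\sqrt\delta)$, and so does its teacher counterpart. Thus (19) gives

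$$\mathbb E_t[\operatorname{sgn}S_u\operatorname{sgn}S_u^*]=\mathbb E_t[\operatorname{sgn}z\operatorname{sgn}z^*]+O(\epsilon^{3/2}),\qquad\mathbb E_t[\operatorname{sgn}z\operatorname{sgn}z^*]=O(\epsilon).$$

Since $\|\psi(S_u)\|_2$ and $\|\psi^*(S_u^*)\|_2$ are $O(\delta^2N\sqrt\epsilon)$, (19) bounds the expectations of the two mixed terms of (18) by $C\delta^2N\epsilon^{3/2}$. It also shows that $S_u$ and $S_u^*$ are both near with probability $O(\epsilon^2)$. Summing over $u$ and using $N\le C\epsilon^{D-1}$, we get

$$|\operatorname{Cov}(|z|,|z^*|)|\le C\epsilon|\rho_v|+C\delta^{D+1/4}.$$

Next, $\operatorname{Cov}(z,|z^*|)=\sum_u\operatorname{Cov}(\omega\phi_u,|S_u^*+\omega^*\phi_u^*|)$. Given the teacher, this is a Rademacher sum in the student's signs at $v$. The expansion used for (18) bounds its coefficients by $C\delta^2\epsilon N+O(\delta^{D+4})$. Its root mean square is therefore $O(\delta\epsilon^D)=o(\delta^{D+1/4})$. The same holds for $\operatorname{Cov}(|z|,z^*)$.

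Using $2\sigma(z)=z+|z|$, we conclude that with probability $1-o(1)$,

$$4s_vs_v^*q_v=(1+O(\epsilon))\rho_v+O(\delta^{D+1/4}).$$

By (16), $|\rho_v|\ge\delta^{D+1/8}$ with probability $1-o(1)$. The signs therefore agree. $\square$

## E Proof of Theorem 5.1

**Lemma E.1.** *Let $v\in V_l$ with $l\le D$, and let $j$ be an output reachable from $v$. The conditional expectation of $f_j^*$ given the inputs below $v$ is $\Gamma(\phi_v^*+R)$, where $\|R\|_2\le C\delta$ and $|\Gamma|\ge c\delta^{D+1-l}$. The sign of $\Gamma$ is the product of the teacher's signs along the path from $v$ to $j$.*

Proof. We show by downward induction that the conditional expectation is $\Gamma h(\phi_v^*)$, with $h$ locally Lipschitz and $|h'(y)-1|\le C\delta(1+|y|)$ almost everywhere. For $l=D$, it is $a^*_{jv}\phi_v^*$.

For $u\to v$, write $z_v^*=S^*+\omega^*y$ with $y=\phi_u^*$. By Berry–Esseen, the derivative of $\mathbb E[h(\phi_v^*)\mid\phi_u^*=y]$ is

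$$\frac{\omega^*}{s_v^*}\,\mathbb E\big[h'(\phi_v^*)1\{S^*+\omega^*y>0\}\mid\phi_u^*=y\big]=\frac{\omega^*}{2s_v^*}\big(1+O(\delta(1+|y|))\big).$$

This completes the induction. Finally, $R=h(\phi_v^*)-\phi_v^*$ is centered, so the derivative bound and Lemma A.1 give $\|R\|_2\le C\delta$. $\square$

**First pass** Let $\epsilon_v$ be the product of the teacher's signs from $i(v)$ to $v$, and $\epsilon_v'$ the product from $v$ to $j(v)$. Set $\epsilon_j=1$ at outputs. Applying Lemma E.1 at the inputs gives

$$t_{vu}=\epsilon_u\operatorname{sgn}(\theta_{vu}^*)\epsilon_v',\qquad t_v=\epsilon_v\epsilon_v',\qquad t_{vu}t_v=\epsilon_u\operatorname{sgn}(\theta_{vu}^*)\epsilon_v.$$

All the underlying expectations have magnitude at least $c\delta^{D+1}$.

**Second pass** By unique paths, each $\ell_v$ is standard Gaussian. Put $\varrho_v=\mathbb E\ell_vz_v^*$. Then

$$\epsilon_v\varrho_v=K_v^{-1/2}\sum_{u\to v}|\omega_{vu}^*|\,\epsilon_u\mathbb E[\ell_u\phi_u^*].$$

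The bivariate central limit theorem and Lemma A.1 give

$$\mathbb E[\ell_v\phi_v^*]=\frac{\varrho_v}{2s_0}+o(1),\qquad\mathbb E[(\ell_v^2-1)\phi_v^*]=\frac{\varrho_v^2}{\sqrt{2\pi}\,s_0}+o(1).$$

Starting from $\mathbb E\ell_i\phi_i^*=1$, induction yields $\epsilon_v\varrho_v\ge c$. By Lemma E.1, $\mathbb E[f^*_{j(v)}(\ell_v^2-1)]$ therefore has sign $\epsilon_v'$ and magnitude at least $c\delta^{D+1}$. Thus $d_v=\epsilon_v$, and $t_{vu}t_vd_ud_v=\operatorname{sgn}\theta_{vu}^*$.

**Sampling** Each statistic has bounded variance by Lemma A.1 and (4). By Chebyshev's inequality, a batch of $CK^{D+1}$ samples gives its correct sign with probability at least $\frac34$. By Hoeffding's inequality, a majority over $C\log(|E|/p)$ batches fails with probability at most $p/(3|E|)$. There are at most $3|E|$ statistics, and the second pass uses fresh samples. A union bound completes the proof. $\square$
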